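# Asymptotics of maximum likelihood estimates for linear SDE priors: stationary models lose their damping on smooth data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the limits of maximum likelihood estimates when a deterministic function on $[0,1]$ is modelled by a linear stochastic differential equation of any order $p$. The diffusion constant and the coefficients, which are confined to a bounded set, are estimated jointly. The data are either exact, or equispaced values of a function in $H^p$ with Gaussian noise of known variance. A diffuse initial state leads to the least-squares differential equation, with an Itô correction when a generalised quadratic variation of the function is non-zero. The usual stationary model behaves differently. Suppose that this variation is zero, the function solves no linear constant-coefficient equation of lower order, and the parameter set allows damping to be removed. Then every estimated damping rate tends to zero, even if the function solves a damped equation from the model. Under a non-degeneracy condition we find how fast this happens and show that the fitted covariance converges to a sum of cosines. The case $p=1$ disproves a conjecture of Karvonen, Tronarp and Särkkä.

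***Index Terms*—** Gaussian process regression, stochastic differential equations, maximum likelihood estimation, model misspecification

## 1. INTRODUCTION

Many Gaussian process priors solve a linear stochastic differential equation (SDE) with constant coefficients. Examples are the Matérn priors of half-integer smoothness [10], basic latent force models [1, 11], and the damped oscillator prior used in astronomy [9]. The coefficients encode damping rates and frequencies and are commonly selected by maximum likelihood. However, the function being modelled is often deterministic and smoother than the sample paths of the prior. It is then unclear what the estimates measure.

Karvonen, Tronarp and Särkkä [14] answered this question for the first-order equation started at the first observation. The estimated diffusion constant tends to the quadratic variation of the function, and for a smooth function the estimated drift tends to a least-squares fit. They conjectured that the stationary model has the same limits, and left higher orders open. Other work on deterministic functions has treated a magnitude parameter [15, 19, 25], the Matérn smoothness [12] and the lengthscale of the Gaussian kernel [21]. The behaviour of general kernel parameters is posed as an open problem in [13]. Estimation of SDE coefficients from random data is classical [2, 4], also under misspecification [18]. We know of no limit theorem for the coefficients of a higher-order prior fitted to a fixed function on a fixed interval.

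This article proves such a theorem for every order and every bounded set of coefficients, with exact data or with Gaussian noise of known variance (Theorem 3.5). For a diffuse initial state the limit extends the formula of [14]. For smooth functions it is then the least-squares equation of principal differential analysis [22], although no derivatives are observed. Our main finding concerns stationary priors. Under the conditions listed in the abstract, they converge to the best *undamped* equation (Theorem 3.7). When that equation is unique, has simple roots, and each of its modes is present at an end point, Theorem 3.8 gives the asymptotic damping rates and the limiting covariance. For exact equispaced values of a function in $H^p$, the bound on the coefficients of the stationary model can be replaced by the Nyquist limit (Proposition 3.9).

The proofs combine several known tools: the continuous-record likelihood [2, 4], the Lyapunov form of Hermite's stability criterion [20], the inequality behind the EM algorithm [7], and the spectral analysis of likelihood-tuned smoothing splines [23].

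## 2. SETTING

Let $f\colon[0,1]\to\mathbb R$ be fixed and let $0=t_0<\dots<t_N=1$ have largest gap $h$. We observe
$$y_n=f(t_n)+\eta\varepsilon_n,\qquad n=0,\dots,N,$$
where $\eta\ge0$ is known and the $\varepsilon_n$ are independent standard Gaussians. We write $\|\cdot\|$ for the norm of $L^2([0,1])$, $H^p$ for the Sobolev space on $[0,1]$, and $D=\mathrm d/\mathrm dt$. Positive constants $c$ and $C$ do not depend on $N$ or on the estimated parameters, and $N$ is always taken large.

### 2.1. Linear SDE priors

Let $a(s)=s^p+a_{p-1}s^{p-1}+\dots+a_0$ be a real polynomial and $\tau>0$. We model $f$ by the solution of $a(D)X=\sqrt\tau\,\dot W$, that is,
$$\mathrm dX^{(p-1)}(t)=-\sum_{k<p}a_kX^{(k)}(t)\,\mathrm dt+\sqrt\tau\,\mathrm dW(t).\tag{1}$$
The *state* of a function $g$ is $x_g=(g,g',\dots,g^{(p-1)})$. The *damping rates* of $a$ are the negatives of the real parts of its roots. We call $a$ *stable* if they are all positive and *undamped* if they are all zero. Replacing each root $\rho$ by $\mathrm i\operatorname{Im}\rho$ gives an undamped polynomial $a^\circ$.

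We consider two initialisations.

- In the **diffuse model**, $x_X(0)$ has Lebesgue measure as its improper distribution. The likelihood is the density of the induced measure of $y$. For $p=1$ and $\eta=0$ this is the likelihood of [14].
- In the **stationary model**, $a$ is stable and $x_X(0)$ has the stationary distribution of (1).

The polynomial ranges over a fixed non-empty set $\mathcal A$ with bounded coefficients and closure $\bar{\mathcal A}$. The main example is the set $\mathcal A_M$ of all stable polynomials whose roots have modulus less than $M$.

### 2.2. On quadratic variation

Let $g_N$ be the natural spline interpolant of $f$, which minimises $\|g^{(p)}\|$ among interpolants. Define
$$V_N=N^{-1}\|g_N^{(p)}\|^2.$$

For equispaced points this is explicit. Let $\psi$ be the cardinal B-spline supported on $[0,p]$. For $0\le m,n\le N-p$ put
$$\psi_n(t)=\psi\Big(\frac{t-t_n}{h}\Big),\qquad \Gamma_{mn}=\frac1h\int\psi_m\psi_n,\qquad d_n=h^{1-p}\Delta^pf(t_n),$$
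where $\Delta$ is the forward difference. Up to an added polynomial of degree less than $p$, interpolation is equivalent to the conditions $\int g^{(p)}\psi_n=d_n$. Hence
$$g_N^{(p)}=h^{-1}\sum_n(\Gamma^{-1}d)_n\psi_n,\qquad V_N=d^{\mathsf T}\Gamma^{-1}d.\tag{2}$$
The banded matrix $\Gamma$ has eigenvalues in $[c,1]$ [6]. Therefore $|(\Gamma^{-1})_{mn}|\le Cq^{|m-n|}$ for some $q<1$ [8]. For $p=1$ we have $\Gamma=I$, and $V_N$ is the sum of squared increments of $f$.

Throughout, one of the following holds as $N\to\infty$.

**(A)** $\eta=0$, the points are arbitrary with $h\to0$, and $f\in H^p$. We set $V=0$.

**(B)** $\eta=0$ and the points are equispaced. The function $f$ is a $(p-1)$-fold integral of a Riemann integrable function $f^{(p-1)}$ that is continuous at $0$ and $1$, and $V_N\to V<\infty$.

**(C)** $\eta>0$, the points are equispaced, and $f\in H^p$. We set $V=0$, and limits are in probability.

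We say that $f$ has *full order* if $f,f',\dots,f^{(p-1)}$ are linearly independent in $L^2$. We use the norm
$$\|g\|_*^2=\sum_{k<p}\big(\|g^{(k)}\|^2+g^{(k)}(0)^2+g^{(k)}(1)^2\big).$$
Suppose that $g\in H^p$ vanishes at every $t_n$. By Rolle's theorem each $g^{(k)}$ with $k<p$ has a zero within distance $ph$ of every point, so
$$\|g\|_{C^{p-1}}^2\le Ch\|g^{(p)}\|^2.\tag{3}$$

**Lemma 2.1.** *Under (A) or (B), $\|g_N-f\|_*\to0$. Under (A), also $\|g_N^{(p)}\|\to\|f^{(p)}\|$, so that $V_N\to0$.*

*Proof.* Under (A) we have $\|g_N^{(p)}\|\le\|f^{(p)}\|$. The claims follow from (3) applied to $g_N-f$ and from weak lower semicontinuity of the norm.

Under (B), let $w_n$ be the oscillation of $f^{(p-1)}$ on $[t_n,t_{n+p}]$. The number $h^{1-p}\Delta^{p-1}f(t_n)$ is a weighted average over $[t_n,t_{n+p-1}]$ both of $f^{(p-1)}$ and of $g_N^{(p-1)}$. Thus $|d_n|\le w_n$, and on $[t_n,t_{n+p}]$ equation (2) gives
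$$|g_N^{(p-1)}-f^{(p-1)}|\le w_n+\int_{t_n}^{t_{n+p}}|g_N^{(p)}|\le C\sum_mq^{|m-n|}w_m.$$
Riemann integrability gives $h\sum_m w_m^2\to0$, and hence convergence in $L^2$. Boundedness and continuity at the end points give convergence at $0$ and $1$. Each lower derivative of $g_N-f$ has a zero, so these derivatives converge uniformly. □

## 3. ASYMPTOTICS OF MAXIMUM LIKELIHOOD ESTIMATES

We first show that a maximum likelihood estimate nearly minimises a posterior expected energy. We then show that the posterior concentrates at $f$ and identify the limit.

### 3.1. Maximum likelihood estimation

Let $\ell(a,\tau)$ be minus twice the log-likelihood. Its infimum over $\mathcal A\times(0,\infty)$ need not be attained. We therefore fix a sequence $\delta_N\to0$ and let $(a_{\rm ML},\tau_{\rm ML})$ be any point with
$$\ell(a_{\rm ML},\tau_{\rm ML})\le\inf\ell+\delta_N.$$
We assume that the infimum is finite. This is automatic under (C). For exact data it can fail when an admissible equation fits the data perfectly.

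Define $\beta_{p-1}(g)=\frac12[(g^{(p-1)})^2]_0^1$ and
$$\beta_k(g)=[g^{(k)}g^{(p-1)}]_0^1-\int_0^1g^{(k+1)}g^{(p-1)},\qquad k\le p-2.$$
If $g\in H^p$, then $\beta_k(g)=\int g^{(k)}g^{(p)}$. Consequently the form
$$G_a(g)=\Big\|\sum_{k<p}a_kg^{(k)}\Big\|^2+2\sum_{k<p}a_k\beta_k(g)$$
equals $\|a(D)g\|^2-\|g^{(p)}\|^2$ on $H^p$, but it makes sense whenever $\|g\|_*<\infty$.

Write $a=a_++a_-$, where $a_+$ collects the powers with the same parity as $p$. A product $g^{(j)}g^{(k)}$ with $j-k$ odd is a total derivative. There is therefore a unique symmetric matrix $B_a$, bilinear in $(a_+,a_-)$, such that for all smooth $g$
$$2\,a_+(D)g\cdot a_-(D)g=(x_g^{\mathsf T}B_ax_g)'.\tag{4}$$
Set
$$\begin{aligned}&F_a(g)=G_a(g),&&\Psi(a)=a_{p-1}&&\text{(diffuse)},\\&F_a(g)=G_a(g)+2x_g(0)^{\mathsf T}B_ax_g(0),&&\Psi(a)=a_{p-1}+\log\det B_a&&\text{(stationary)}.\end{aligned}$$
In both models $F_a(g)$ is a quadratic polynomial in $a$. Its coefficients are quadratic forms in $g$ that are bounded for $\|\cdot\|_*$. Since $H^p$ is dense for this norm, relations between such forms need only be checked on $H^p$. For $g\in H^p$ we define the *energy*
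$$\|g\|_a^2=\|g^{(p)}\|^2+F_a(g).$$
If $a$ is undamped, then $a_-=0$ and the energy is $\|a(D)g\|^2$ in both models.

**Lemma 3.1.** *Consider the stationary model, and let $a$ be a limit of stable polynomials, with roots $-\gamma_j+\mathrm i\omega_j$.*

*(i) If $a$ is stable, then $B_a$ is positive definite and the stationary state covariance is $\tau(2B_a)^{-1}$. Otherwise $B_a$ is singular.*

*(ii) We have*
$$F_a(g)=G_{a_+}(g)+\|a_-(D)g\|^2+x_g(0)^{\mathsf T}B_ax_g(0)+x_g(1)^{\mathsf T}B_ax_g(1).\tag{5}$$

*(iii) With $a_j^\circ(s)=a^\circ(s)/(s-\mathrm i\omega_j)$, we have for every $j$*
$$F_a(g)\ge F_{a^\circ}(g)+\gamma_j^2\|a_j^\circ(D)g\|^2.\tag{6}$$

*Proof.* (i) Write $x_g'=Ax_g+b\,a(D)g$, where $A$ is the companion matrix and $b$ the last unit vector. Write $a_-(D)g=v^{\mathsf T}x_g$. Substituting in (4) gives $B_ab=v$ and $A^{\mathsf T}B_a+B_aA=-2vv^{\mathsf T}$.

If $a$ is stable and $a(D)g=0$, it follows that
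$$x_g(0)^{\mathsf T}B_ax_g(0)=2\int_0^\infty(a_-(D)g)^2.$$
If this vanishes, then also $a(-D)g=0$. Since $a(s)$ and $a(-s)$ are coprime, $g=0$. Thus $B_a$ is positive definite. The two matrix identities show that $\Sigma=(2B_a)^{-1}$ solves the stationary equation $A\Sigma+\Sigma A^{\mathsf T}+bb^{\mathsf T}=0$.

As stable polynomials approach one with an imaginary root, the variance $(2\pi)^{-1}\int|a(\mathrm i\omega)|^{-2}\mathrm d\omega$ diverges. The limit of $B_a$ is therefore singular.

(ii) Expand $\|a(D)g\|^2$ and integrate (4).

(iii) By continuity we may take $a$ stable. Extend $g\in H^p$ to $\tilde g\in H^p(\mathbb R)$ by solving $a(D)\tilde g=0$ for $t>1$ and $a(-D)\tilde g=0$ for $t<0$. For $t<0$ we have $a_+(D)\tilde g=a_-(D)\tilde g$, so (4) gives $(a(D)\tilde g)^2=2(x_{\tilde g}^{\mathsf T}B_ax_{\tilde g})'$. Hence $\|g\|_a^2=\int_{\mathbb R}(a(D)\tilde g)^2$. Moreover,
$$|a(\mathrm i\omega)|^2=\prod_k\big((\omega-\omega_k)^2+\gamma_k^2\big)\ge|a^\circ(\mathrm i\omega)|^2+\gamma_j^2|a^\circ_j(\mathrm i\omega)|^2.$$
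Apply Parseval's identity and restrict the resulting integrals to $[0,1]$. □

By (i), the energy is the squared reproducing kernel (semi)norm of the prior with $\tau=1$. We use the standard correspondence between Gaussian conditioning and splines [24, Chapter 1]. Write $|g|_N^2=\sum_ng(t_n)^2$. The posterior of $X$ is Gaussian, with the following mean $\hat g$ and variances for $k<p$.

- If $\eta>0$, then $\hat g$ minimises $\tau^{-1}\|g\|_a^2+\eta^{-2}|y-g|_N^2$. The variance of $X^{(k)}(t)$ is the supremum of $g^{(k)}(t)^2/(\tau^{-1}\|g\|_a^2+\eta^{-2}|g|_N^2)$ over $g\in H^p$.
- If $\eta=0$, then $\hat g$ is the interpolant of least energy. The variance is the supremum of $\tau g^{(k)}(t)^2/\|g\|_a^2$ over $g$ vanishing at the points. Up to terms free of $\tau$, we have $\ell=\|\hat g\|_a^2/\tau+N'\log\tau$, where $N'=N+1$ in the stationary model and $N'=N+1-p$ in the diffuse one.

From now on $\mathbb E$ denotes posterior expectation at the parameters $(a_{\rm ML},\tau_{\rm ML})$.

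**Lemma 3.2.** *For every $a\in\mathcal A$,*
$$\mathbb EF_{a_{\rm ML}}(X)-\tau_{\rm ML}\Psi(a_{\rm ML})\le\mathbb EF_a(X)-\tau_{\rm ML}\Psi(a)+\tau_{\rm ML}\delta_N.\tag{7}$$

*Proof.* Fix $\tau$ and the initial state. By Girsanov's theorem [17, Chapter 7], the law of (1) has density
$$\exp\Big(-\frac1\tau\sum_{k<p}a_k\int X^{(k)}\mathrm dX^{(p-1)}-\frac1{2\tau}\Big\|\sum_{k<p}a_kX^{(k)}\Big\|^2\Big)$$
with respect to the law for $a(s)=s^p$. By Itô's formula this equals $\exp(-G_a(X)/(2\tau)+a_{p-1}/2)$. Including the initial distribution, the density of the prior for $a$ with respect to that for $a'$ is
$$\exp\Big(-\frac{F_a(X)-F_{a'}(X)}{2\tau}+\frac{\Psi(a)-\Psi(a')}2\Big).$$
The likelihood ratio is the posterior expectation of this density under $(a',\tau)$. Jensen's inequality gives
$$\ell(a,\tau)-\ell(a',\tau)\le\tau^{-1}\mathbb E_{a',\tau}[F_a(X)-F_{a'}(X)\mid y]-\Psi(a)+\Psi(a')$$
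for almost every $y$. Both sides are polynomials in $y$, so the inequality holds for every $y$. At $(a',\tau)=(a_{\rm ML},\tau_{\rm ML})$ the left side is at least $-\delta_N$. □

### 3.2. Asymptotic analysis

For $f\in H^p$ put $R=\min_{a\in\bar{\mathcal A}}\|f\|_a^2$.

**Lemma 3.3.** *Under (A) or (B), $\tau_{\rm ML}\to V$ and $\mathbb E\|X-f\|_*^2\to0$. Under (A), also $N\tau_{\rm ML}-\|f\|_{a_{\rm ML}}^2\to0$.*

*Proof.* The function $v=\hat g-g_N$ vanishes at the points, so $v^{(p)}$ is orthogonal to $g_N^{(p)}$. By minimality of $\hat g$,
$$\|\hat g\|_a^2=NV_N+\|v^{(p)}\|^2+F_a(g_N+v)\le NV_N+F_a(g_N).$$
Lemma 2.1 and (3) now give
$$\|v^{(p)}\|^2\le C\|v\|_*(1+\|v\|_*)\le Ch^{1/2}\|v^{(p)}\|+Ch\|v^{(p)}\|^2.$$
Thus, uniformly in $a\in\mathcal A$,
$$\|\hat g-f\|_*\to0,\qquad\|\hat g\|_a^2=NV_N+F_a(f)+o(1).$$

At the estimate put $u=\|\hat g\|_a^2/(N'\tau_{\rm ML})$. Near-optimality in $\tau$ gives $N'(u-1-\log u)\le\delta_N$, so $u\to1$. This proves the claims about $\tau_{\rm ML}$.

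Finally, (3) shows that $\|g\|_a^2\ge\frac12\|g^{(p)}\|^2$ for $g$ vanishing at the points. The posterior variance of each $X^{(k)}(t)$ is therefore at most $Ch\tau_{\rm ML}$, which tends to zero. □

**Lemma 3.4.** *Under (C), put $r=N^{1/(2p+1)}$. Then $\tau_{\rm ML}=O_P(1/r)$ and $\mathbb E\|X-f\|_*^2\to0$. If $R>0$, then also $1/\tau_{\rm ML}=O_P(r)$.*

*Proof.* By rescaling we may take $\eta=1$.

*Step 1: eigenvalues.* For each $\theta>0$ there is $C_\theta$ such that, for large $N$ and all $g\in H^p$,
$$\|g\|_{C^{p-1}}^2\le\theta\|g^{(p)}\|^2+C_\theta|g|_N^2/N.\tag{8}$$
Otherwise there would be a sequence of unit $C^{p-1}$ norm, bounded in $H^p$, with $|g|_N^2/N\to0$. By compactness a subsequence would converge in $C^{p-1}$ to a function of unit norm with $\|g\|=0$, which is impossible. After changing $C_\theta$, it follows that
$$\big|\|g\|_a^2-\|g^{(p)}\|^2\big|\le\theta\|g^{(p)}\|^2+C_\theta|g|_N^2/N.\tag{9}$$

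The least energy of an interpolant is a quadratic form in the data. Let $m_0(a)\le\dots\le m_N(a)$ be its eigenvalues, and let $m_j$ be those of the corresponding form for $\|g^{(p)}\|^2$. By (2), the latter form is comparable to $N^{2p-1}\sum_n(\Delta^py_n)^2$. This sum differs from its cyclic version by a positive semidefinite form of rank at most $p$. The cyclic version has eigenvalues $(2\sin\frac{\pi k}{N+1})^{2p}$. Interlacing therefore gives
$$m_j\le Cj^{2p}/N\quad\text{for all }j,\qquad m_j\ge cj^{2p}/N\quad\text{for }j>p.$$
By (9) there is $j_\theta>p$, independent of $N$ and $a$, such that $|m_j(a)/m_j-1|\le2\theta$ for $j\ge j_\theta$.

*Step 2: an upper bound for the infimum.* Up to an additive constant free of the parameters and data,
$$\ell(a,\tau)=\|\hat g\|_a^2/\tau+|y-\hat g|_N^2+L(a,\tau).$$
In the stationary model $L=\sum_{j\ge0}\log(1+\tau/m_j(a))$. In the diffuse model
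$$L=\sum_{j\ge p}\log(1+\tau/m_j(a))+\log\det\Phi^{\mathsf T}\Phi,$$
where $\Phi$ contains the fundamental solutions of $a(D)g=0$ evaluated at the points. The last term is $p\log N+O(1)$, uniformly in $a$. In both models $L\ge0$.

For fixed $a$, the reciprocals of the non-zero $m_j(a)$ are $O(N)$, because they are eigenvalues of a compression of a covariance matrix with bounded entries. Step 1 then gives $L(a,1/r)\le C(N/r)^{1/(2p)}+C\log N\le Cr$. Comparing $\hat g$ with $f$ yields
$$\inf\ell\le|\varepsilon|_N^2+Cr.\tag{10}$$

*Step 3: a uniform lower bound.* Let $\theta\le1/20$. For any $(a,\tau)$ put
$$v=\hat g-f,\qquad T=\|\hat g\|_a^2/\tau+|v|_N^2,\qquad\sigma=\max\{\tau,1/r\}.$$
Then $\ell-|\varepsilon|_N^2=T-2\langle\varepsilon,v\rangle_N+L$. We have $\|\hat g\|_a^2\ge(1-\theta)\|v\|_a^2-C_\theta$. Together with (9) and $1/\sigma\le r=o(N)$, this gives
$$T\ge\theta T+(1-\theta)^3\big(\|v^{(p)}\|^2/\sigma+|v|_N^2\big)-C_\theta r.$$
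Let $s_j=\sigma/(\sigma+m_j)$. Let $\xi_j$ be the coordinates of $\varepsilon$ in the eigenbasis belonging to the $m_j$, which are independent standard Gaussians. Minimising over $v$ in the next display's left side gives
$$(1-\theta)^3\big(\|v^{(p)}\|^2/\sigma+|v|_N^2\big)-2\langle\varepsilon,v\rangle_N\ge-(1-\theta)^{-3}\sum_js_j\xi_j^2.$$

Let $\zeta$ be the maximum of $0$ and the partial sums $\sum_{j\le k}(\xi_j^2-1-\theta)$. It is $O_P(1)$ by the strong law of large numbers. Since the $s_j$ are non-increasing and at most one, summation by parts gives $\sum s_j\xi_j^2\le(1+\theta)\sum s_j+\zeta$, simultaneously for all $\sigma$. Therefore
$$\ell-|\varepsilon|_N^2\ge\theta T+L-(1+5\theta)\sum_js_j-2\zeta-C_\theta r.\tag{11}$$

Put $\kappa(\tau)=\min\{N,(\tau N)^{1/(2p)}\}$. Step 1 gives $\sum s_j\le C_0\kappa(\sigma)$ and $\sum s_j^2\ge c_0\kappa(\sigma)$, with constants free of $\theta$. If $\tau\ge1/r$, then $\sigma=\tau$, and by Step 1 and concavity of the logarithm
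$$L\ge(1-2\theta)\sum_{j\ge j_\theta}\log(1+\tau/m_j)\ge(1-2\theta)\sum_{j\ge j_\theta}\big(s_j+\tfrac12s_j^2\big).$$
Hence
$$L-(1+5\theta)\sum_j s_j\ge(0.4c_0-7\theta C_0)\kappa(\tau)-2j_\theta.$$
Fix $\theta$ so that $7\theta C_0\le0.2c_0$. If instead $\tau<1/r$, then $L\ge0$, $\sum s_j\le C_0r$ and $\kappa(\tau)\le r$. In both cases (11) becomes
$$\ell-|\varepsilon|_N^2\ge c\,(T+\kappa(\tau))-C(r+\zeta).$$

*Step 4: conclusion.* By (10), $T+\kappa(\tau_{\rm ML})=O_P(r)$ at the estimate. Thus
$$\tau_{\rm ML}=O_P(1/r),\qquad\|\hat g\|_{a_{\rm ML}}^2\le\tau_{\rm ML}T=O_P(1),\qquad|v|_N^2/N\to0.$$
By (9), $\|v^{(p)}\|=O_P(1)$. Applying (8) with arbitrarily small $\theta$ gives $\|v\|_{C^{p-1}}\to0$. The same two inequalities bound the posterior variance of each $X^{(k)}(t)$ by $C\max\{\tau_{\rm ML},1/N\}$. This proves concentration.

Finally, weak lower semicontinuity gives $\|\hat g\|_{a_{\rm ML}}^2\ge R-o_P(1)$. If $R>0$, then $1/\tau_{\rm ML}\le T/\|\hat g\|_{a_{\rm ML}}^2=O_P(r)$. □

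Define on $\bar{\mathcal A}$ the function
$$J(a)=F_a(f)-V\Psi(a),$$
where the second term is omitted if $V=0$. It is continuous with values in $(-\infty,\infty]$, so its minimisers form a non-empty compact set.

**Theorem 3.5.** *Assume (A), (B) or (C), and let $\mathcal A$ be bounded. In both models $\tau_{\rm ML}\to V$, and the distance from $a_{\rm ML}$ to the set of minimisers of $J$ tends to zero.*

*Under (A), $N\tau_{\rm ML}\to R$. Under (C) with $R>0$, $\tau_{\rm ML}$ is of exact order $N^{-1/(2p+1)}$ in probability.*

*Proof.* Under (C) we argue along subsequences on which the limits in Lemma 3.4 hold almost surely. Lemmas 3.3 and 3.4 give $\tau_{\rm ML}\to V$ and
$$\sup_{a\in\bar{\mathcal A}}|\mathbb EF_a(X)-F_a(f)|\to0.$$
Let $a_*$ be a limit point of $a_{\rm ML}$. For fixed $a\in\mathcal A$, the right side of (7) tends to $J(a)$. The function $\Psi$ is bounded above and continuous with values in $[-\infty,\infty)$. Along the subsequence, the left side of (7) therefore has lower limit at least $J(a_*)$, whether or not $V=0$.

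Thus $J(a_*)\le J(a)$ on $\mathcal A$, and by continuity on $\bar{\mathcal A}$. Under (A) this means $\|f\|_{a_{\rm ML}}^2\to R$. The rates now follow from the two lemmas. □

In the diffuse model $J$ is quadratic, which gives the following formula.

**Corollary 3.6.** *Consider the diffuse model under (A), (B) or (C), and let $f$ have full order. Let $S_{jk}=\int f^{(j)}f^{(k)}$ for $j,k<p$, and let $b$ be the last unit vector. If the polynomial with coefficient vector*
$$-S^{-1}\big(\beta(f)-\tfrac12Vb\big)\tag{12}$$
*belongs to $\bar{\mathcal A}$, then $a_{\rm ML}$ converges to it. For $f\in H^p$ it is the minimiser of $\|a(D)f\|$.*

For $p=1$, (12) equals $(f(0)^2-f(1)^2+V)/(2\|f\|^2)$, the limit found in [14]. We now turn to the stationary model.

**Theorem 3.7.** *Consider the stationary model under (A), (B) or (C), with $\mathcal A$ bounded.*

*(i) If $V>0$, the estimated damping rates stay bounded away from zero.*

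*(ii) Suppose that $V=0$, that $f$ has full order, and that $a^\circ\in\bar{\mathcal A}$ whenever $a\in\bar{\mathcal A}$. Then all estimated damping rates tend to zero. The estimate approaches the set of undamped $a\in\bar{\mathcal A}$ that minimise $G_a(f)$, or equivalently $\|a(D)f\|$ if $f\in H^p$.*

*Proof.* If $V>0$, Lemma 3.1(i) shows that $J=\infty$ at every polynomial that is not stable. The minimisers thus form a compact set of stable polynomials.

If $V=0$, then $J(a)=F_a(f)$. Each $a_j^\circ$ is monic of degree $p-1$, so full order gives $\|a_j^\circ(D)f\|>0$. By (6), $J(a)>J(a^\circ)$ unless $a$ is undamped. For undamped $a$ we have $J(a)=G_a(f)$. Both claims now follow from Theorem 3.5. □

The set $\mathcal A_M$ satisfies the closure condition in (ii). For this set we can describe the collapse precisely.

**Theorem 3.8.** *In Theorem 3.7(ii) let $\mathcal A=\mathcal A_M$. Suppose that the minimiser $a_*$ is unique and has simple roots $\mathrm i\omega_1,\dots,\mathrm i\omega_p$ with $|\omega_j|<M$. Let $a_{*j}(s)=a_*(s)/(s-\mathrm i\omega_j)$, and suppose that*
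$$\mathcal E_j=|a_{*j}(D)f(0)|^2+|a_{*j}(D)f(1)|^2>0\qquad\text{for every }j.$$
*Then the damping rate of the root of $a_{\rm ML}$ near $\mathrm i\omega_j$ is*
$$(1+o(1))\,\tau_{\rm ML}/\mathcal E_j.$$
*The fitted prior covariance function satisfies, locally uniformly in $t$,*
$$k_{\rm ML}(t)\to\sum_{j=1}^p\frac{\mathcal E_j}{2|a_*'(\mathrm i\omega_j)|^2}\cos(\omega_jt).\tag{13}$$

*Proof.* Let $P=(a_{\rm ML})_+$, so that $P\to a_*$. The roots of $P$ are eventually simple, and they are symmetric about the imaginary axis. They are therefore imaginary, say $\mathrm i\hat\omega_j$ with $\hat\omega_j\to\omega_j$. Put $P_j(s)=P(s)/(s-\mathrm i\hat\omega_j)$. By partial fractions, the polynomials $a$ with $a_+=P$ are exactly
$$a^\gamma=P+\sum_j\gamma_jP_j,$$
where the $\gamma_j$ are real and agree for conjugate roots. Write $a_{\rm ML}=a^{\hat\gamma}$, so that $\hat\gamma\to0$.

Let $z_j=P_j(D)g$. Then $z=Zx_g$ for an invertible matrix $Z$, and $P(D)g=z_j'-\mathrm i\hat\omega_jz_j$. Hence
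$$2P(D)g\sum_j\gamma_jz_j=\Big(\sum_j\gamma_j|z_j|^2\Big)',\qquad\text{so}\qquad B_{a^\gamma}=Z^*\operatorname{diag}(\gamma)Z.$$
Lemma 3.1(i) now shows that every $\hat\gamma_j$ is positive. Conversely, suppose that all $\gamma_j>0$. Then $a^\gamma$ does not vanish at the roots of $P$. Elsewhere in the closed right half-plane,
$$a^\gamma(s)/P(s)=1+\sum_j\gamma_j/(s-\mathrm i\hat\omega_j)\tag{14}$$
has real part at least one. So $a^\gamma$ is stable, and it belongs to $\mathcal A_M$ when $\gamma$ is small.

By (5), up to a term free of $\gamma$,
$$\mathbb EF_{a^\gamma}(X)-\tau_{\rm ML}\Psi(a^\gamma)=\mathbb E\Big\|\sum_j\gamma_jP_j(D)X\Big\|^2+\sum_j\big(\gamma_j\hat{\mathcal E}_j-\tau_{\rm ML}\log\gamma_j\big),$$
where
$$\hat{\mathcal E}_j=\mathbb E\big[|P_j(D)X(0)|^2+|P_j(D)X(1)|^2\big]-\tau_{\rm ML}\to\mathcal E_j.$$
The first term on the right is non-negative and $O(|\gamma|^2)$. Apply (7) with $\gamma_j=\tau_{\rm ML}/\hat{\mathcal E}_j$, and put $u_j=\hat\gamma_j\hat{\mathcal E}_j/\tau_{\rm ML}$. This gives
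$$\sum_j(u_j-1-\log u_j)\le\delta_N+O(\tau_{\rm ML}),$$
so $u_j\to1$. By (14), the root near $\mathrm i\omega_j$ is $\mathrm i\hat\omega_j-\hat\gamma_j(1+O(|\hat\gamma|))$. This proves the first claim.

By Lemma 3.1(i), the fitted stationary covariance of $Zx_X$ is $\operatorname{diag}(\tau_{\rm ML}/(2\hat\gamma_j))$, which tends to $\operatorname{diag}(\mathcal E_j/2)$. The drift matrix tends to that of $a_*$, under which $z_j(t)=\mathrm e^{\mathrm i\omega_jt}z_j(0)$. In the limit, Lagrange interpolation gives $g=\sum_jz_j/a_*'(\mathrm i\omega_j)$. Combining these facts and pairing conjugate roots yields (13). □

For exact equispaced data the collapse is not caused by the bound $M$.

**Proposition 3.9.** *Consider the stationary model under (A), with equispaced points and $f$ of full order. Maximise the likelihood over all stable polynomials whose roots satisfy the Nyquist condition $|\operatorname{Im}\rho|\le\pi N$. Then $a_{\rm ML}$ is bounded. Consequently Theorems 3.5, 3.7 and 3.8 apply with $\mathcal A=\mathcal A_M$ for every sufficiently large $M$.*

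*Proof.* Let $\rho_j$ be the roots of $a$, and let $\phi(z)=\prod_j(z-\mathrm e^{\rho_jh})=\sum_k\phi_kz^k$. The stationary sequence $U_n=\sum_k\phi_kX(t_{n+k})$ depends only on the increments of $W$ over $[t_n,t_{n+p}]$. Its spectral density is therefore a trigonometric polynomial of degree at most $p-1$. Let $\nu$ be the geometric mean of this density. By the Fejér–Riesz factorisation, the density is at most $4^{p-1}\nu$.

The roots of $\phi$ lie in the unit disc. Kolmogorov's formula [3, Section 5.8] thus identifies $\nu$ with the one-step prediction variance of the sampled process $X$ from its infinite past. The covariance matrix of the data therefore has determinant at least $\nu^{N+1}$. With $u_n=\sum_k\phi_ky_{n+k}$ for $0\le n\le N-p$, we obtain
$$\ell(a,\tau)\ge\frac{|u|^2}{4^{p-1}\nu}+(N+1)\log(2\pi\nu)\ge(N+1)\log\frac{|u|^2}N-CN.$$

Now take $a(s)=(s+1)^p$ and $\tau=h$. The quadratic term of $\ell$ is at most $N\|f\|_a^2$. For $n\ge p$, the variance of $X(t_n)$ given the earlier values is at most $\operatorname{Var}(\Delta^pX)\le Ch^{2p}$. Hence $\inf\ell\le(N+1)\log h^{2p}+CN$, and the estimate satisfies $|u|^2/N\le Ch^{2p}$.

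Write $\phi(z)=\sum_{k\le p}c_kh^{p-k}(z-1)^k$ with $c_p=1$. The last bound says that $\sum_kc_kh^{-k}\Delta^kf(t_n)$ is bounded in mean square over $n$. The term with $k=p$ is bounded in mean square because $f\in H^p$. The Gram matrix of the other difference quotients converges to that of $f,\dots,f^{(p-1)}$, which is positive definite.

The $c_k$ are therefore bounded, and so are the roots $(\mathrm e^{\rho_jh}-1)/h$ of $\sum_k c_kw^k$. Thus $\mathrm e^{\rho_jh}=1+O(h)$, and the Nyquist condition gives $\rho_j=O(1)$. □

### 3.3. Interpretation of the results

**Initialisation.** One might expect the initial distribution to be forgotten as data accumulate. In the stationary model, however, its precision is proportional to $1/\tau$, just like that of the driving noise. For smooth data $\tau_{\rm ML}\to0$, and the two contributions grow at the same rate. Identity (5) shows the effect. Damping adds non-negative energy in the interior and at both end points, whether the function decays or grows. The signed boundary term from which the diffuse model learns decay has disappeared.

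**Quadratic variation.** In the stationary model, $-V\log\det B_a$ is a logarithmic barrier for the stable polynomials. For $\mathcal A_M$ and $f$ of full order, damping therefore survives if and only if $V>0$. In the diffuse model, $V$ enters only through the Itô correction in (12).

**Structured priors.** The closure condition of Theorem 3.7(ii) holds for the Matérn family $(s+\lambda)^p$ with $0<\lambda<M$. It also holds for stationary latent force models $\tilde a(s)(s+\lambda)^q$, with $\tilde a$ ranging over a set $\mathcal A_M$ and $0<\lambda<M$. Both the system and the force then lose their damping.

**Spurious periodicity.** A sharp peak in the fitted spectrum is not evidence that $f$ is periodic. Suppose that $f\in H^p$ is non-zero, its state vanishes at both end points, and $M$ is large. By Parseval's identity, the limiting frequencies are the zeros of the $p$th orthogonal polynomial of the measure $|\hat f(\omega)|^2\mathrm d\omega$. They are thus Gaussian quadrature nodes of the energy spectrum, and need not be its peaks.

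## 4. EXAMPLES

The limits below follow in closed form from Section 3. The bound $M$ is taken sufficiently large.

### 4.1. The stationary Ornstein–Uhlenbeck prior

Let $a(s)=s+\lambda$, so that $B_a=\lambda$ and the prior variance is $\sigma^2=\tau/(2\lambda)$. Under (B) with $V>0$, the estimate $\lambda_{\rm ML}$ converges to the positive root of
$$2\|f\|^2\lambda^2+\big(f(0)^2+f(1)^2-V\big)\lambda-V=0.$$
For the discontinuous function in [14, Section 4.2] this root is approximately $0.0578$. The diffuse limit is approximately $0.0370$.

Now let $f\in H^1$ be non-constant, with $f(0)^2+f(1)^2>0$, and let the data be exact and equispaced. Maximising over all $\lambda>0$ gives
$$N\lambda_{\rm ML}\to\frac{\|f'\|^2}{f(0)^2+f(1)^2},\qquad\sigma^2_{\rm ML}\to\frac{f(0)^2+f(1)^2}2.$$
For $f(t)=\mathrm e^{-\theta t}$ the first limit is $\frac\theta2\tanh\theta$, whereas the model of [14] returns $\lambda_{\rm ML}=\theta$. The conjecture in [14, Section 5] is therefore correct for the product $\lambda_{\rm ML}\sigma_{\rm ML}^2$ but false for its two factors.

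### 4.2. Damped oscillation

Let $p=2$, and let $f\ne0$ solve $f''+c_1f'+c_0f=0$ with $0<c_1<2\sqrt{c_0}$. From noisy data the diffuse model estimates $(c_0,c_1)$ consistently. In the stationary model, with exact or noisy data,
$$a_{1,\rm ML}\to0,\qquad a_{0,\rm ML}\to\omega^2=\max\Big\{0,\;c_0-c_1\frac{f(0)^2-f(1)^2}{2\|f\|^2}\Big\}.$$
The damping is missed, and the stiffness is biased unless $|f(0)|=|f(1)|$. If $\omega>0$ and the data are exact, then
$$Na_{1,\rm ML}\to\frac{2\|f''+\omega^2f\|^2}{\sum_{t\in\{0,1\}}\big(f'(t)^2+\omega^2f(t)^2\big)}.$$
The estimated quality factor $\sqrt{a_0}/a_1$ then grows like $N$. With noise it grows like $N^{1/5}$.

### 4.3. Parabola

Let $p=2$ and $f(t)=t(1-t)$. Then $a_*(s)=s^2+10$, $R=2/3$ and $\mathcal E_1=\mathcal E_2=2$. With exact or noisy data, the fitted stationary covariance satisfies
$$k_{\rm ML}(t)\to\tfrac1{20}\cos(\sqrt{10}\,t).$$
The model thus reports a pure oscillation for a function that does not oscillate. With exact data, $Na_{1,\rm ML}\to2/3$.

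## 5. CONCLUSIONS AND DISCUSSION

We have identified the limits of maximum likelihood estimates for linear SDE priors of every order, over bounded coefficient sets and under assumptions (A), (B) or (C). For smooth functions the likelihood selects the prior that gives the function the least energy. With a diffuse initial state this is a least-squares fit of the differential equation. With a stationary one, under the conditions of Theorem 3.7(ii), it is a least-squares fit among undamped equations. A related preference for undamped modes is familiar from forward–backward linear prediction in discrete time [16].

The practical consequence is that damping rates fitted with a stationary prior to a densely sampled smooth record need not reflect the damping of the underlying system. More data in the same window make the discrepancy larger. When the coefficients are to be interpreted physically, the diffuse likelihood avoids this failure. It can be evaluated with a diffuse Kalman filter [5].

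Several cases remain open. The bound on the coefficients has been removed only in the setting of Proposition 3.9. The results for noisy data assume equispaced points, a known noise variance and $f\in H^p$. Theorem 3.8 does not cover repeated limiting roots. We have also not treated vector-valued signals or rational spectral densities with zeros.
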